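# Sharp Bounds for Noise Amplification by the Distance Average of Random Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance average of Baddeley and Molchanov is the level set of the mean distance function of a random set that best reproduces this function. Let a random set lie at mean distance at most $\sigma$ from a fixed compact set in Baddeley's $L^p$ metric, $1\le p<\infty$. We determine how far its distance average can be from that set as $\sigma\to0$.

For the truncated distance function in $\mathbb R^m$, $m\ge2$, with the metric normalised by volume, the worst error over cubic windows has order $\sigma^{1/3}$ if $p<m-1$, order $\sigma^{1/3}\log^{-1/(3m)}(1/\sigma)$ if $p=m-1$, and order $\sigma^{(p+1)/(2p+2+m)}$ if $p>m-1$. For the untruncated distance function in the unit square we find the exact exponent for every $p$. It equals $15/28$ for $p=2$. The upper bounds need no regularity assumptions. The lower bounds hold for every threshold, and already for the average of two sets.

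*AMS Subject Classification:* 60D05, 62M40, 52A41.

*Keywords & Phrases:* Bayes risk; Delta metric; distance average; distance function; Fréchet expectation; metric projection; random closed set; thresholding.

## 1. Introduction

This paper determines how much accuracy can be lost when a random set is averaged by thresholding its mean distance function. Baddeley and Molchanov [2] associate with a random closed set $X$ the function $\bar d(x)=\mathbf E\,d(x,X)$ and its level sets $X(\varepsilon)=\{\bar d\le\varepsilon\}$. The *distance average* $\overline X$ is the level set whose own distance function is nearest to $\bar d$, typically in $L^p$. Two of its intended uses are the suppression of noise and the summary of a posterior distribution.

The $L^p$ distance $\Delta_p$ between distance functions was introduced by Baddeley [1]. Frigessi and Rue [6] used it as a loss function in Bayesian image analysis, which leads to a minimisation over all sets. The distance average replaces this minimisation by a search over one real parameter. Friel and Molchanov [5] carried the idea over to grey-scale images, and Jankowski and Stanberry [7, 8] studied the set where the mean signed distance function is non-positive.

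The existing theory gives consistency and limit theorems for empirical level sets under regularity conditions [2, 4, 8, 9], and confidence regions [8]. It does not measure the cost of the restriction to level sets. Theorem 6.5 of [2] is a qualitative continuity statement, and it requires a positive optimal threshold, which excludes deterministic limits. We know of no earlier quantitative answer to the following question. If $\mathbf E\,\Delta_p(X,F)\le\sigma$ for a deterministic set $F$, how large can $\Delta_p(\overline X,F)$ be?

A single observation has mean error at most $\sigma$. The set whose distance function is nearest to $\bar d$ among *all* sets has error at most $2\sigma$. For $p=\infty$ and the metric distance function, the distance average is such a set. For every finite $p$ we show that it can be worse by a power of $\sigma$, and we find the power in two settings. For example, in the plane with $p=2$ the worst error has order

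- $\sigma^{15/28}$ for the metric distance function in the unit square;
- $\sigma^{3/8}$ for the truncated distance function, if the window may be arbitrarily large.

The same orders describe the Bayes risk of the distance average when the optimal Bayes risk is at most $\sigma$.

The loss has a simple cause. A high threshold thickens the deterministic part of the image, while a low one erases features whose position fluctuates. The problem is to find the least noise that erases a feature. Our extremal examples are dotted convex curves with a suitably chosen curvature. The matching upper bounds use the convexity of $|x|^2-\rho(x,F)^2$ to pass from distance functions to nearest points. This device was used by Chazal, Cohen-Steiner and Mérigot [3] to prove that metric projections depend $1/2$-Hölder continuously, in $L^1$, on the set in the Hausdorff metric. Here we need a local version for mean deviations which takes account of the covering numbers of the erased set.

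Section 2 contains definitions and two elementary observations. The basic estimates are proved in Section 3. Section 4 treats large windows in all dimensions $m\ge2$, and Section 5 treats the unit square. Section 6 gives the consequences for Bayes estimates and empirical averages.

## 2. Distance Averages and Their Errors

Let $m\ge2$, and let the window $W\subset\mathbb R^m$ be a closed cube of side at least 1. Throughout, $F$ and the values of $X$ are non-empty compact subsets of $W$. We write $B(x,u)$ for a closed ball, $|E|$ for Lebesgue measure, and $\rho(x,K)$ for the Euclidean distance from $x$ to $K$, with $\rho(x,\emptyset)=\infty$. Positive constants $c,C$ depend only on $m$ and $p$, and $\asymp$ denotes two-sided bounds with such constants.

Fix a cut-off $b\in\{1,\infty\}$ and put
$$d_K(x)=\min\{\rho(x,K),b\},\qquad \|g\|_p=\Big(\frac1{|W|}\int_W|g|^p\Big)^{1/p},\qquad \Delta_p(K,K')=\|d_K-d_{K'}\|_p .$$
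Thus $b=\infty$ gives the metric distance function and $b=1$ its truncation. In particular $d_\emptyset=b$. The normalisation by $|W|$ does not affect the next definition.

**Definition 2.1** (see [2]). Let $\bar d=\mathbf E\,d_X$ and $X(\varepsilon)=\{x\in W:\bar d(x)\le\varepsilon\}$. A *distance average* $\overline X$ is a set $X(\varepsilon)$ minimising $\|d_{X(\varepsilon)}-\bar d\|_p$.

Ties may be broken in any way. If the infimum is not attained, we allow any level set within a factor 2 of it. (An infimum equal to zero is attained at $\varepsilon=0$, by compactness of the family of distance functions.)

**Definition 2.2.** The *worst error at noise level $\sigma$* is
$$\Omega_{W,b}(\sigma)=\sup\{\Delta_p(\overline X,F):\ \mathbf E\,\Delta_p(X,F)\le\sigma\},$$
where the supremum is over $F$, $X$ and the choice of $\overline X$.

We first compare level sets with arbitrary sets as approximations to $\bar d$. The interpolation step below is standard; compare Vitale [10] for support functions.

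**Proposition 2.3.** *Let $W$ be a unit cube, $b=\infty$ and $\delta_p=\min_F\|d_F-\bar d\|_p$. If $p=\infty$, then $\|d_{\overline X}-\bar d\|_\infty=\delta_\infty$. If $p<\infty$, then $\|d_{\overline X}-\bar d\|_p\le C\delta_p^{\,p/(p+m)}$, and the exponent cannot be increased.*

PROOF. If $\|d_F-\bar d\|_\infty\le\varepsilon$, then $F\subset X(\varepsilon)$. Since $\bar d$ is 1-Lipschitz,
$$\bar d-\varepsilon\le d_{X(\varepsilon)}\le d_F\le\bar d+\varepsilon .$$
This settles $p=\infty$. The function $g=d_F-\bar d$ is 2-Lipschitz and bounded by $\sqrt m$, so $\|g\|_\infty^{p+m}\le C\|g\|_p^p$. The bound for finite $p$ follows.

For sharpness, centre $W$ at the origin and let $X$ be $\{0\}$ or $\partial B(0,2r)$ with equal probabilities. Then $\bar d(x)=\max(r,|x|-r)$, and $F=B(0,r)$ gives $\delta_p\le Cr^{1+m/p}$. Every non-empty level set contains $B(0,2r)$, so its distance function is at most $\bar d-r$ outside this ball. □

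Since $\|\bar d-d_F\|_p\le\mathbf E\,\Delta_p(X,F)$, it follows that $\Omega_{W,\infty}(\sigma)\le C\sigma^{p/(p+m)}$ for small $\sigma$ in the unit cube. Section 5 shows that in the plane this bound is never sharp.

The next example explains why only unsigned distance functions are considered.

EXAMPLE **2.4. Signed distance function.** Fix disjoint balls $B(y,a)$ and $B(y',a)$ in $W$, and let $r$ be small. Let $v=\pm2re_1$ with a fair random sign. Let $X$ consist of the point $y+v$ and the ball $B(y',a)$, from which the open ball of radius $r$ about $y'+v$ has been removed. The signed distance functions of the two values of $X$ differ by at most $8r$.

Their mean is positive on $B(y,a/2)$ and negative on $B(y',a/2)$. So every level set either misses the first of these balls or contains the second. Its signed distance function then differs from those of both values of $X$ by at least $a/4-2r$ on a ball of radius $a/8$. Hence the worst error does not even tend to zero with the noise level.

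## 3. Mean Deviations of Distance Functions

From now on $1\le p<\infty$. In this section we fix $F$ and $X$ with $\mathbf E\,\Delta_p(X,F)\le\sigma$, a threshold $0<r\le1/4$, and a Borel map $\pi:W\to F$ assigning to each point a nearest point of $F$. Put
$$A=X(r),\qquad G=(d_A-d_F)_+,\qquad h=\mathbf E\,|d_X-d_F|,\qquad I=\int_Wh^p .$$
By Minkowski's inequality, $\|\bar d-d_F\|_p\le\|h\|_p\le\sigma$. In particular $I\le\sigma^p|W|$.

Since $d_A\ge\bar d-r$, we have $d_F-d_A\le r+h$. Therefore
$$\Delta_p(\overline X,F)\le2\Delta_p(A,F)+3\sigma\le2r+5\sigma+2\|G\|_p. \tag{3.1}$$
It remains to bound $G$, which measures the effect of erasing $F\setminus A$. By the triangle inequality,
$$G(x)>0\quad\Longrightarrow\quad d_F(x)=\rho(x,F)\ \text{ and }\ \rho(\pi(x),A)\ge G(x). \tag{3.2}$$

### 3.1. From distances to nearest points

For a non-empty compact set $K$, the function
$$\psi_K(x)=\tfrac12\big(|x|^2-\rho(x,K)^2\big)=\max_{y\in K}\big(\langle x,y\rangle-\tfrac12|y|^2\big)$$
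is convex. Each point of $K$ nearest to $x$ is a subgradient at $x$. For any step $\ell>0$, its $i$th coordinate therefore lies between the difference quotients
$$D_i^-\psi_K(x)=\frac{\psi_K(x)-\psi_K(x-\ell e_i)}{\ell},\qquad D_i^+\psi_K(x)=\frac{\psi_K(x+\ell e_i)-\psi_K(x)}{\ell}.$$
Write $S(x)=\{x,\,x\pm\ell e_1,\dots,x\pm\ell e_m\}$ and $\eta=r/(2\sqrt m)$.

**Lemma 3.1.** *Suppose that $S(x)\subset W$, $\pi(x)\notin A$ and $\rho(x,F)+2\ell\le t\le b$. If $D_i^+\psi_F(x)-D_i^-\psi_F(x)\le\eta$ for all $i$, then $\max_{S(x)}h\ge cr\ell/t$.*

PROOF. Let $K$ be a value of $X$ and $\kappa=\max_{S(x)}|d_K-d_F|$. We claim that
$$d_K(\pi(x))\le\sqrt m\,(\eta+2t\kappa/\ell). \tag{3.3}$$
If $\kappa\ge\ell$, then $d_K(\pi(x))\le2\rho(x,F)+\kappa\le2t\kappa/\ell$.

If $\kappa<\ell$, then $d_K$ and $d_F$ are smaller than $t$ on $S(x)$. So neither is truncated there, and $|\psi_K-\psi_F|\le t\kappa$ on $S(x)$. The corresponding difference quotients differ by at most $2t\kappa/\ell$. Hence a point of $K$ nearest to $x$ differs from $\pi(x)$ by at most $\eta+2t\kappa/\ell$ in each coordinate. This proves (3.3).

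Taking expectations gives
$$r<\bar d(\pi(x))\le\frac r2+\frac{2\sqrt m\,t}{\ell}\sum_{z\in S(x)}h(z),$$
and the assertion follows. □

**Lemma 3.2.** *Let $E\subset W$ have positive measure and be the union of Borel sets $E_1,\dots,E_N$ with $\operatorname{diam}E_j\le a$ and $\operatorname{diam}\pi(E_j)\le s$, where $s\ge r$. Let*
$$0<\ell\le\ell_0:=\frac{r|E|}{12m^{3/2}Nsa^{m-1}} .$$
*Suppose that $\pi(x)\notin A$ and $\rho(x,F)+2\ell\le t\le b$ for all $x\in E$. Then $h\ge cr\ell/t$ on a subset of $\operatorname{conv}E$ of measure at least $c|E|$.*

Note that $\ell_0\le a$, since $|E|\le Na^m$.

PROOF. For each $i$ and $j$, split $E_j$ into at most $3\sqrt m\,s/r$ Borel pieces on each of which the coordinate $\pi_i$ varies by at most $\eta$. Discard a point $x$ of such a piece $P$ unless $P$ contains points $x+ue_i$ and $x-u'e_i$ with $u,u'\ge\ell$. The retained part of $P$ is analytic, hence Lebesgue measurable.

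On a line parallel to $e_i$, the discarded points of $P$ lie in two intervals of length $\ell$. So the discarded part of $P$ has measure at most $2\ell a^{m-1}$. Summing over all pieces and all $i,j$, we discard measure at most $|E|/2$.

Let $x\in E$ be a point that is never discarded. Then $S(x)\subset\operatorname{conv}E$. By convexity, for each $i$,
$$D_i^+\psi_F(x)-D_i^-\psi_F(x)\le\pi_i(x+ue_i)-\pi_i(x-u'e_i)\le\eta .$$
By Lemma 3.1, these points $x$ are covered by $2m+1$ translates of $\{h\ge cr\ell/t\}\cap\operatorname{conv}E$. □

### 3.2. The region affected by thresholding

We now use Lemma 3.2 in two ways. If the erased set has large covering numbers, the deviation near it is large. If it has small covering numbers, its points are nearest points for wide regions, and the deviation in these regions is large.

For $R\ge2r$, put
$$J(R)=\sum_s s^{m-1-p},\qquad s\in\{r,2r,4r,\dots\},\quad s\le R/2 .$$

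**Proposition 3.3.**

1. *If $b=1$ and $2r\le R\le1$, then*
$$|\{G\ge R\}|\le C\big(r^{-2p}J(R)^{-p/(p+1)}+(rR)^{-p}\big)\,I .$$
2. *If $b=\infty$ and $t\ge r$, then*
$$|\{G\ge2r,\ \rho(\cdot,F)\le t\}|\le C\,r^{-p}(t/r)^{mp/(p+1)}\,I .$$

PROOF. Take $t=1$ in the first case and $R=2r$ in the second. The set to be estimated is then $E=\{G\ge R,\ \rho(\cdot,F)\le t\}$, and we may assume $|E|>0$.

For each $s$ occurring in $J(R)$, choose a maximal family $y_1,\dots,y_{N_s}$ in $\pi(E)$ with mutual distances greater than $s$. Note that $s\le\min(t,1)$, and that $\rho(y_j,A)\ge R$ by (3.2). Put $\lambda=\min_s sN_s$.

*Near the erased set.* The sets $W\cap B(y_j,s/8)$ are disjoint and convex, and have measure at least $cs^m$. The image of each under $\pi$ lies in $B(y_j,s/4)$, so it misses $A$. Apply Lemma 3.2 to each of them with $N=1$, $a=s/4$, $\ell=\ell_0\asymp r$, and with $s$ in place of $t$. This gives
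$$|\{h\ge cr^2/s\}|\ge cN_ss^m .$$
The levels $cr^2/s$ form a geometric progression. Consequently
$$I\ge c\sum_s(r^2/s)^pN_ss^m\ge cr^{2p}\lambda J(R). \tag{3.4}$$

*In the whole affected region.* Take $s$ with $sN_s=\lambda$, and let $E_j=\{x\in E:|\pi(x)-y_j|\le s\}$. These sets cover $E$ and have diameter at most $4t$. Their images under $\pi$ have diameter at most $2s$. Thus $\ell_0\asymp r|E|/(\lambda t^{m-1})$ and $\ell_0\le4t$.

If $b=\infty$, apply Lemma 3.2 with $\ell=\ell_0$ and with $9t$ in place of $t$. We get
$$I\ge c|E|\Big(\frac{r^2|E|}{\lambda t^m}\Big)^p. \tag{3.5}$$
If $b=1$, then $\rho(x,F)+R\le1$ on $E$, so the lemma applies with $\ell=\min(\ell_0,R/2)$ and $t=1$. It gives either (3.5) or $I\ge c|E|(rR)^p$, and in the latter case we are done.

Multiplying (3.5) by the $p$th power of (3.4) eliminates $\lambda$ and yields
$$|E|\le Cr^{-2p}J(R)^{-p/(p+1)}t^{mp/(p+1)}I .$$
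Both statements follow, since $J(2r)=r^{m-1-p}$. □

## 4. Truncated Distance Functions in Large Windows

**Theorem 4.1.** *Let $m\ge2$ and $1\le p<\infty$. As $\sigma\to0$,*
$$\sup_W\Omega_{W,1}(\sigma)\asymp\begin{cases}\sigma^{1/3},&p<m-1,\\[2pt] \sigma^{1/3}\big(\log(1/\sigma)\big)^{-1/(3m)},&p=m-1,\\[2pt] \sigma^{(p+1)/(2p+2+m)},&p>m-1,\end{cases}$$
*where the supremum is over cubes of side at least 1. The lower bound holds simultaneously for all level sets of a random set with two equally likely values, both within distance $\sigma$ of $F$. Its window grows as $\sigma\to0$.*

In the three cases, respectively, put
$$\varphi(r)=r^2,\qquad\varphi(r)=r^2\big(\log(1/r)\big)^{1/m},\qquad\varphi(r)=r^{1+m/(p+1)} .$$
The theorem says that the worst error has the order of the small solution $r$ of $r\varphi(r)=\sigma$.

PROOF OF THE UPPER BOUND. By (3.1), it suffices to show that
$$\int_WG^p\le Cr^p|W|+C\varphi(r)^{-p}I. \tag{4.1}$$

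Let $p<m-1$ and $g=G(x)>0$. Since $G$ is 2-Lipschitz, it is positive on $E=W\cap B(x,g/5)$ and at most $3g$ on $W\cap B(x,g)$. With $a=2g/5$, every $z\in E$ satisfies
$$\rho(z,F)+2a\le d_F(x)+g\le1 .$$
So Lemma 3.2 applies with $N=1$, $s=3$, $t=1$ and $\ell=\ell_0\asymp rg$. It gives
$$\int_{W\cap B(x,g/5)}h^p\ge cr^{2p}g^{p+m}\ge cr^{2p}\int_{W\cap B(x,g)}G^p .$$
By Vitali's covering lemma, there is a disjoint family of balls $B(x,G(x)/5)$ whose fivefold enlargements cover $\{G>0\}$. Summing over it proves (4.1).

Now let $p\ge m-1$. With $R$ running over the numbers $2^jr\le1$, $j\ge1$, Proposition 3.3 gives
$$\int_WG^p\le(2r)^p|W|+CI\sum_R\big(r^{-2p}R^pJ(R)^{-p/(p+1)}+r^{-p}\big).$$
The terms $r^{-p}$ add up to at most $Cr^{-p}\log(1/r)\le C\varphi(r)^{-p}$. If $p>m-1$, use $J(R)\ge r^{m-1-p}$ and $\sum_RR^p\le2$. If $p=m-1$, then $J(2^jr)=j$, and splitting the sum at $R=\sqrt r$ gives
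$$\sum_RR^pJ(R)^{-p/(p+1)}\le C\big(\log(1/r)\big)^{-p/m}.$$
In both cases (4.1) follows. □

The lower bounds here and in Section 5 use the same construction. Let $K\subset W$ be a non-empty compact set, and write $K^u=\{x\in W:\rho(x,K)\le u\}$. Let $\Gamma\subset W$ be a closed convex plane $C^1$ curve whose radius of curvature is piecewise continuous and at least $10r$.

Divide $\Gamma$ into an even number of arcs of equal length in $[r,2r]$. Assign the division points alternately to two sets $\Gamma_0$ and $\Gamma_1$. With $\xi$ uniform on $\{0,1\}$, put
$$F=K\cup\Gamma,\qquad X=K\cup\Gamma_\xi. \tag{4.2}$$

**Lemma 4.2.**

1. *If $\varepsilon<r/4$, then $X(\varepsilon)\subset K^{r/2}$. If $\varepsilon\ge r/4$, then $X(\varepsilon)\supset K^{r/4}$.*
2. *Let $y\in\Gamma$ be nearest to $x\in W$, and $u=|x-y|$. Suppose that the radius of curvature is at least $\varrho_*$ within arc length $2r$ of $y$. Then*
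$$0\le d_X(x)-d_F(x)\le\min\{2r,\ 2r^2/u+2r^2/\varrho_*\}.$$
*The difference vanishes unless $u<d_K(x)$. If $m=2$ and $x$ lies inside $\Gamma$, the term $2r^2/\varrho_*$ may be omitted.*

PROOF. The region bounded by $\Gamma$ is the sum of a convex set and a disc of radius $10r$. Hence the unit normal is a $1/(10r)$-Lipschitz function on $\Gamma$ for the Euclidean distance. Two points of $\Gamma$ at distance less than $r/2$ thus have almost parallel normals, and are joined by an arc of length less than $r$. So $\Gamma_0$ and $\Gamma_1$ are at least $r/2$ apart.

If $\bar d(x)<r/4$, the distances from $x$ to the two values of $X$ add up to less than $r/2$. One of them must then be attained on $K$. This gives the first inclusion, and the second follows from $\bar d\le d_K$.

For the second statement, choose $z\in\Gamma_\xi$ within arc length $2r$ of $y$. Then $|x-z|\le u+2r$. The vector $x-y$ is normal to $\Gamma$ at $y$, and $z$ lies within $2r^2/\varrho_*$ of the tangent line at $y$. Therefore
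$$|x-z|^2=u^2+|y-z|^2+2\langle x-y,y-z\rangle\le u^2+4r^2+4ur^2/\varrho_* ,$$
which gives the bound. Inside $\Gamma$ the inner product is non-positive, by convexity. Finally, $u\ge d_K(x)$ implies $d_X(x)=d_F(x)=d_K(x)$. □

PROOF OF THE LOWER BOUND IN THEOREM 4.1. For small $r$, put $n=\lceil r^{-p/m}\rceil$ and
$$W=[-10n-5,10n+5]^m,\qquad K=(W\cap10\mathbb Z^m)\setminus\{0\}.$$
Then $|W|\asymp r^{-p}$. Let $\Gamma$ be a circle about the origin of radius $\varrho=r^2/\varphi(r)$, which lies in $[10r,1]$. Define $F$ and $X$ by (4.2).

If $\varepsilon<r/4$, then $d_{X(\varepsilon)}=1$ on $B(0,2)$, while $d_F\le1/2$ on a ball of radius $1/2$ inside $B(0,2)$. Hence $\Delta_p(X(\varepsilon),F)\ge c|W|^{-1/p}\ge cr$.

If $\varepsilon\ge r/4$, then $d_F-d_{X(\varepsilon)}\ge r/4$ on $\{1/2\le\rho(\cdot,K)\le1\}$. This set occupies a proportion of $W$ bounded away from zero, so again $\Delta_p(X(\varepsilon),F)\ge cr$.

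It remains to estimate the noise. The difference $d_X-d_F$ vanishes outside $B(0,2)$. For $s\le2\varrho$, the $s$-neighbourhood of $\Gamma$ has volume at most $C\varrho s^{m-1}$. Applying Lemma 4.2 on dyadic shells about $\Gamma$, we get
$$\int_W|d_X-d_F|^p\le Cr^{2p}\Big(\varrho\sum_{s=2^jr\le2,\ j\ge0}s^{m-1-p}+\varrho^{-p}\Big).$$
In the three cases the sum has order $1$, $\log(1/r)$ and $r^{m-1-p}$. Each of these equals $\varrho^{-p-1}$. Thus the integral is at most $C\varphi(r)^p$, and $\Delta_p(X,F)\le Cr\varphi(r)$ for both values of $X$. Choose $r$ so that this last bound equals $\sigma$. □

## 5. The Metric Distance Function in a Square

In a fixed window an erased feature cannot be made rare, so it has to be made small. This changes both the exponent and the extremal shape. Define $\nu$ and $\theta$ by
$$\nu=\max\Big\{2,\frac{p+1}2\Big\},\qquad\frac1\theta=1+\frac2{p+1}+\frac1{\nu p+1}.$$
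For $p=1,2,3$ this gives $\theta=3/7,\ 15/28,\ 14/23$.

**Theorem 5.1.** *Let $W$ be a unit square in $\mathbb R^2$ and $1\le p<\infty$. If $p\notin\{1,3\}$, then*
$$\Omega_{W,\infty}(\sigma)\asymp\sigma^\theta\qquad\text{as }\sigma\to0 .$$
*If $p\in\{1,3\}$, both bounds hold up to a factor $\log(1/\sigma)$. The lower bound holds simultaneously for all level sets of a random set with two equally likely values, both within distance $\sigma$ of $F$.*

In both parts of the proof $r$ is small, and
$$L=r^{p/(\nu p+1)},\qquad R=L^\nu .$$
We use the relations
$$R^pL=r^p,\qquad r^{p/\theta}=L\,r^{p+2p/(p+1)},\qquad R\le L^2\le R^{2/(p+1)}\le L. \tag{5.1}$$
In particular, $R/r=L^{-1/p}$ is a negative power of $r$.

PROOF OF THE UPPER BOUND. Take $r=\sigma^\theta$ and use the notation of Section 3. Proposition 3.3 and (5.1) give
$$V(t):=|\{G\ge2r,\ \rho(\cdot,F)\le t\}|\le CLt^{2p/(p+1)},\qquad t\ge r. \tag{5.2}$$
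In particular $A\ne\emptyset$ for small $\sigma$, since otherwise $V(2)=1$.

Suppose that $g=G(x)\ge4r$. Put $y=\pi(x)$, $u=|x-y|$ and $t=d_A(x)=u+g$. For every $z\in W$,
$$G(z)\ge t-|z-x|-|z-y| .$$
Hence $G\ge g/2\ge2r$ and $\rho(\cdot,F)\le t$ on the part of $W$ inside the ellipse
$$|z-x|+|z-y|\le u+g/2 .$$
The minor semi-axis of this ellipse is at least $\sqrt{gt}/4$, and its centre lies in $W$. So its intersection with $W$ is a convex set containing the segment $[x,y]$ and a disc of radius $c\sqrt{gt}$. The area of this intersection is at least $ct\sqrt{gt}$. Comparing with (5.2), we obtain
$$G(x)\le CL^2\,d_A(x)^{(p-3)/(p+1)}\qquad\text{whenever }G(x)\ge4r. \tag{5.3}$$

Let $p\le3$. Split $\{G\ge4r\}$ into the parts where $t/2<d_A\le t$, for $t=2^jr\le4$ and $j\ge0$. By (5.2) and (5.3),
$$\int_WG^p\le(4r)^p+CL^{2p+1}\sum_tt^{p(p-1)/(p+1)} .$$
Here $L^{2p+1}=r^p$. The sum is bounded for $p>1$, and is at most $C\log(1/r)$ for $p=1$.

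Let $p>3$. By (3.2), the maximum $g$ of $G$ is attained on $F$, where $G=d_A$. If $g\ge4r$, then (5.3) gives $g\le CL^{(p+1)/2}=CR$. Thus
$$\int_WG^p\le(4r)^p+CR^pV(2)\le Cr^p .$$
In either case (3.1) completes the proof. □

PROOF OF THE LOWER BOUND. We use a small dotted oval whose top lies at height $R$ above the apex of a nearly flat roof.

*Construction.* Let $W=[-1/2,1/2]^2$ and
$$K=\{x\in W:\ x_2\le-R-L|x_1|\}.$$
For $0\le\alpha\le\pi/2$, define
$$T(\alpha)=\begin{cases}1,&\alpha\le12L,\\R/\alpha^2,&\alpha>12L,\end{cases}\qquad\varrho(\alpha)=r^{\frac{p-1}{p+1}}T(\alpha)^{\frac2{p+1}}+\frac{20r}{\alpha+L}.$$
The formula for $T$ is also used for $\alpha>\pi/2$. The function $T$ is non-increasing, and $\varrho\ge10r$.

Let $\Gamma$ be the convex curve whose radius of curvature is $\varrho(\alpha)$ where the normal line makes the angle $\alpha$ with the vertical. It closes up by symmetry. Place its highest point at the origin. Its length $\lambda=4\int_0^{\pi/2}\varrho(\alpha)\,d\alpha$ satisfies
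$$\lambda\le Cr^{\frac{p-1}{p+1}}\Big(L+R^{\frac2{p+1}}\int_L^2\alpha^{-\frac4{p+1}}d\alpha\Big)+Cr\log\frac1r\le Cr^{\frac{p-1}{p+1}}L, \tag{5.4}$$
with an extra factor $\log(1/r)$ if $p=3$. To see this, use $R=L^2$ for $p\le3$ and $R^{2/(p+1)}=L$ for $p\ge3$. The term $r\log(1/r)$ is absorbed because $r^{(p-1)/(p+1)}L\ge r(R/r)^{2/(p+1)}$.

In particular $\lambda\to0$ as $r\to0$, so $\Gamma\subset W$. Define $F$ and $X$ by (4.2).

*Every level set has error at least $cr$.* Let $\varepsilon<r/4$. On the rectangle $|x_1|\le L/8$, $1/4\le x_2\le1/2$, the nearest point of $K$ is the apex $(0,-R)$. There, by Lemma 4.2,
$$d_{X(\varepsilon)}(x)-d_F(x)\ge|x+Re_2|-r/2-|x|\ge R/4 .$$
Hence $\Delta_p(X(\varepsilon),F)^p\ge cR^pL=cr^p$.

Let $\varepsilon\ge r/4$. On the rectangle $[1/4,1/2]\times[1/20,1/10]$ we have $d_F=d_K$ and $d_{X(\varepsilon)}\le d_K-r/4$. Again $\Delta_p(X(\varepsilon),F)\ge cr$.

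*Where the noise is visible.* Write a point $x\in W$ outside $\Gamma$ as $x=y+un$, where $n$ is the outer unit normal at $y\in\Gamma$. Let $\alpha$ be the corresponding angle. We claim that
$$d_X(x)\ne d_F(x)\quad\Longrightarrow\quad u\le72\,T(2\alpha). \tag{5.5}$$
This is trivial for $\alpha\le6L$, so let $\alpha>6L$.

The maximum of $y_2+L|y_1|$ over $\Gamma$ is attained on the upper half of $\Gamma$ at the angle $\arctan L$. Since $y_2\le0$ on $\Gamma$, this maximum is at most
$$L\int_0^L\varrho\le L^2r^{\frac{p-1}{p+1}}+20rL\le2R ,$$
by (5.1) and $r\le R$. If $d_X(x)\ne d_F(x)$, then Lemma 4.2 gives
$$u<\rho(x,K)\le x_2+R+L|x_1|\le3R+u(\cos\alpha+L\sin\alpha).$$
For $6L<\alpha\le\pi/2$ we have $1-\cos\alpha-L\sin\alpha\ge\alpha^2/6$. So $u\le18R/\alpha^2$, which is (5.5).

*Size of the noise.* Since $\varrho(\alpha)\ge20r/(\alpha+L)$, the quantity $\log(\alpha+L)$ changes by at most $1/10$ along an arc of length $2r$. Within that arc length of $y$, the angle is therefore at most $\max(2\alpha,12L)$. So Lemma 4.2 applies with
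$$\varrho_*=r^{\frac{p-1}{p+1}}T(2\alpha)^{\frac2{p+1}}\le\varrho(\alpha).$$
On each quarter of $\Gamma$, the area element in normal coordinates is $(\varrho+u)\,du\,d\alpha$ outside the curve and at most $\varrho\,du\,d\alpha$ inside. We integrate $|d_X-d_F|^p$ in $u$ over two ranges.

- Inside $\Gamma$, and outside it for $u\le\varrho_*$, the difference is at most $4\min(r,r^2/u)$ and the Jacobian is at most $2\varrho$. The contribution is at most $C\varrho\,r^{p+1}$, with an extra factor $\log(1/r)$ if $p=1$.
- Outside $\Gamma$ for $u>\varrho_*$, the difference is at most $4r^2/\varrho_*$ and the Jacobian is at most $2\varrho u/\varrho_*$. By (5.5), the contribution is at most $C\varrho\,r^{2p}T(2\alpha)^2\varrho_*^{-p-1}=C\varrho\,r^{p+1}$.

Integrating in $\alpha$ and using (5.4) and (5.1), we find that both values of $X$ satisfy
$$\Delta_p(X,F)^p\le Cr^{p+1}\lambda\le Cr^{p/\theta},$$
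with one extra factor $\log(1/r)$ if $p\in\{1,3\}$. Choose $r$ so that this bound equals $\sigma^p$. □

The exact logarithmic factors at $p=1$ and $p=3$ are not determined here. Nor is the exponent for a fixed window in dimension $m\ge3$.

## 6. Bayes Estimates and Empirical Averages

Regard the law of $X$ as a posterior distribution. For $1\le q<\infty$, the risk of an estimate $K$ under the loss $\Delta_p^q$ is measured by
$$\mathcal R(K)=\big(\mathbf E\,\Delta_p(X,K)^q\big)^{1/q}.$$
Let $\mathcal R^*$ be its minimum over non-empty compact subsets of $W$. For $q=2$ the minimisers are the Fréchet expectations of $X$.

**Corollary 6.1.** *In the setting of Theorem 4.1 or Theorem 5.1, the supremum of $\mathcal R(\overline X)$ over random sets with $\mathcal R^*\le\sigma$ satisfies the bounds stated in that theorem. The same is true for the supremum of $\inf_\varepsilon\mathcal R(X(\varepsilon))$.*

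PROOF. If $\mathcal R(F)\le\sigma$, then $\mathbf E\,\Delta_p(X,F)\le\sigma$, and $|\mathcal R(K)-\Delta_p(K,F)|\le\sigma$ for every $K$ of finite risk. For the upper bounds, take $F$ to be a minimiser of $\mathcal R$. For the lower bounds, use the examples (4.2). In both cases $\sigma$ is negligible compared with the stated orders. □

Finally, the empirical distance average of sets $X_1,\dots,X_n$ is the distance average of their empirical law. The upper bounds of Theorems 4.1 and 5.1 therefore hold, with constants independent of $n$, for every sample satisfying $n^{-1}\sum_i\Delta_p(X_i,F)\le\sigma$. The lower bounds occur already for $n=2$. Since they hold for all level sets, no other rule for selecting a single threshold can improve the exponents, even if the rule is allowed to know $F$.
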